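# Shortlist Savings Circles: Tight Welfare Guarantees under Unbounded Convex Payment Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A rotating savings and credit association (rosca) must decide which member takes the pot at each meeting. A lottery ignores need. An auction discovers need, but among risk-averse members its payments can destroy nearly all of the benefit. We determine how much welfare can be guaranteed when the disutility of a payment is convex and unbounded, members' marginal utilities for money agree up to a factor $\rho$, and values for the pot do not increase in expectation. Values may be private, correlated, and revealed over time. We give a rosca that auctions each pot among a random shortlist, announces only the winner, and uses no knowledge of values or utilities. For fixed $\rho$ and $n$ members, every Bayes-Nash equilibrium is within a factor $(1+o(1))\rho\ln n$ of the best schedule of a planner who sees all information as it arrives. For logarithmic and exponential utility, among others, no mechanism has a better leading constant, even in its best equilibrium.

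## 1 Introduction

In a rosca, $n$ people contribute to a common pot at each of $n$ meetings, and each of them takes the pot home once. These groups finance purchases and emergencies for people with little access to banks. The order of receipt matters a great deal, and it is commonly set by lottery or by auction.

The choice between these formats is a classical question in the economics of roscas (Besley, Coate, and Loury 1993, 1994; Kovsted and Lyk-Jensen 1999; Klonner 2003). Abebe et al. (2022) brought approximation to the subject, proving constant bounds on the price of anarchy (PoA) when utility is linear in money. Their model also allows a common convex cost for payments, with slopes in $[\alpha,\beta]$. In that case their bounds grow linearly in $\beta/\alpha$, and the sequential bounds assume no overbidding. For standard risk-averse utilities, $\beta/\alpha$ grows without limit as the stakes rise. They also leave open what happens when values evolve randomly and when wealth is unequal.

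In this work, we ask what *any* rosca can guarantee when risk aversion, evolving needs, and unequal wealth are all present. We assume that the cost of a payment is unbounded, that marginal utilities for money agree up to a factor $\rho$, and that values do not increase in expectation. The benchmark is a planner who sees all information as it arrives and assigns pots without payments. Our *shortlist rosca* draws lots to decide whose bids count, and then runs an auction. It needs one sealed bid per person per round, and it keeps bids and payments private.

We prove four results, none of which assumes that participants refrain from overbidding. A basic version of the rosca has PoA about $\rho(3\ln n+5)$ for every $n\geq3$ (Theorem 1). A version in which some participants are secretly made savers has PoA $O(\rho\min\{\beta/\alpha,\ln n\})$ (Theorem 2). Our main result is that, with a suitable fraction of savers and fixed $\rho$, the PoA is at most
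$$(1+o(1))\,\rho\ln n$$
(Theorem 3). These bounds are optimal among all mechanisms (Theorem 5): the leading constant is optimal for every cost function with $\beta/\alpha=\infty$, and Theorem 2 has the optimal order for every cost function in our model when $\rho\leq\sqrt n$. We also extend the bound of Theorem 2 to independent stationary Markov shocks, with no monotonicity assumption (Theorem 4).

The logarithm is familiar from money burning (Hartline and Roughgarden 2008), and our lower bound builds on theirs. The closest upper bounds are $O(\log n)$ for static multi-parameter problems (Ezra, Schoepflin, and Shaulker 2024) and $(1+o(1))\ln n$ for static single-parameter problems with known independent priors (Ganesh and Hartline 2023). Both concern truthful play with a known, linear cost of payment.

One would expect the constant-factor losses typical of sequential auctions to multiply this logarithm. We show that bad equilibria, correlation, evolving values, and ignorance of the utility function together cost only a lower-order term. The proof has two new steps. First, secret savers let a deviating bidder go unnoticed until she wins. Second, a comparison of two independent runs of one equilibrium limits how much bidders can gain by reacting to who is still waiting. Appendix A discusses further related work.

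## 2 Model and Preliminaries

There are $n\geq3$ participants and $n$ rounds. Following Abebe et al. (2022), contributions are fixed and each participant receives exactly one pot.

Before each round, participants receive private signals. Signals may be arbitrarily correlated and are unaffected by play. Let $\mathcal F^t$ denote everyone's signals through round $t$. Participant $i$'s own signals through round $t$ determine her value $v_i^t\geq0$ for receiving that round's pot. Values are integrable, and we set $v_i^{n+1}=0$. Except in Section 3.4, we assume
$$\mathbb E[v_i^{t+1}\mid\mathcal F^t]\leq v_i^t.\tag{1}$$

If each participant knows her values from the start, (1) is the usual assumption that earlier pots are better. In general it allows a value to jump when a need arises. For example, it holds if the pot can be stored and $v_i^t$ is the expected benefit, given $\mathcal F^t$, of spending it at the best later stopping time.

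A *schedule* is a random permutation $(\tau_1,\dots,\tau_n)$ of the rounds in which each event $\{\tau_i=t\}$ is determined by $\mathcal F^t$. Our benchmark is
$$\mathrm{OPT}=\sup_\tau\ \mathbb E\sum\nolimits_i v_i^{\tau_i}.$$
When all signals arrive before round 1, this is the expected maximum-weight matching.

### 2.1 Roscas with Payments

Participant $i$ pays $p_i^t$ in round $t$. Negative payments are rebates, and $\sum_ip_i^t=0$. If she receives pot $s$, her utility is
$$u_i=v_i^s-\sum\nolimits_tC_i^t(p_i^t).$$

Costs are measured against a reference function $C:(-\infty,B)\to\mathbb R$, where $0<B\leq\infty$. We assume that $C$ is convex and strictly increasing, that $C(0)=0$, and that $C(p)\to\infty$ as $p\to B$. Its extreme slopes are
$$\alpha=\lim_{p\to-\infty}C(p)/p,\qquad\beta=\lim_{p\to B}C(p)/p.$$
Thus $C(p)\leq\beta p$ and $-C(-p)\geq\alpha p$ for $p>0$. Exponential utility and CRRA utility with coefficient at least 1 satisfy our assumptions and have $\beta/\alpha=\infty$. Hard budgets that can be exhausted at finite cost are excluded.

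The function $C_i^t$ is determined by $i$'s signals through round $t$, so it may reflect private wealth and income shocks. We assume $C_i^t(0)=0$ and, for all $p\geq p'$,
$$C(p)-C(p')\ \leq\ C_i^t(p)-C_i^t(p')\ \leq\ \rho\,\big(C(p)-C(p')\big).\tag{2}$$

Welfare is $\mathbb E\sum_iu_i$. The PoA is the worst ratio of OPT to welfare over Bayes-Nash equilibria, including mixed ones. The common-cost model of Abebe et al. has $\rho=1$, and there OPT is the first best. For $\rho>1$, OPT does not count gains from pure redistribution of wealth.

The traditional formats can all fail on the same instance.

**Example 1.** Let $\rho=1$ and $C(p)=-\ln(1-p)$. Two participants value the first pot at $L$, and all other values are zero, so $\mathrm{OPT}=L$. A uniform lottery has welfare $2L/n$. The first- and second-price roscas of Abebe et al. have equilibria without overbidding whose welfare is below 2, however large $L$ is (Appendix B.1).

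**Roadmap.** Section 3 defines shortlist roscas and proves the upper bounds. Section 4 gives the lower bound, and Section 5 lists open problems. Deferred proofs appear in Appendix B.

## 3 Shortlist Roscas

Let $\Lambda=1+\ln n$. Let $\mu$ be the distribution with an atom of mass $1/\Lambda$ at $0$ and density $1/(\Lambda q)$ on $[1/n,1]$. The rosca has parameters $\varepsilon\in[0,1/2]$ and $\lambda\in(0,1)$.

> **Algorithm 1: Shortlist Rosca**
>
> Publicly draw a uniformly random *treasurer*, who is a *saver*. Independently make each other participant a saver with probability $\varepsilon$ and a *bidder* otherwise. Tell each her role in private. A bidder is *active* until she wins.
>
> In each round with an active bidder:
>
> 1. Each active bidder submits a sealed bid in $[0,B)$. A bid of $0$ is a pass.
> 2. With probability $\varepsilon$ set $q=\varepsilon^2$, and otherwise draw $q\sim\mu$. Draw an independent uniform ticket in $(0,1)$ for each participant. The *shortlist* consists of the active bidders with a positive bid and a ticket at most $q$.
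> 3. If the shortlist is empty, the active bidder with the lowest ticket wins and pays nothing.
> 4. Otherwise the highest shortlisted bidder wins, with ties broken by index. With probability $\lambda$ she pays her own bid. Otherwise she pays the highest other shortlisted bid, or $0$ if there is none.
> 5. The payment is divided equally and privately among the savers. Only the winner's name is announced.
>
> Once all bidders have won, the savers receive the remaining pots in index order.

Savers take no actions. A bidder's strategy maps her signals, the treasurer's name, and the list of past winners to a possibly random bid.

We bound every equilibrium, but do not prove existence with a continuum of bids. If signals take finitely many values, one can restrict bids to any finite set containing $0$ and the amounts $w_i^t,z_i^t$ used below. An equilibrium then exists by Nash's theorem, and our upper-bound proofs apply unchanged.

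With the draws of a round held fixed, the rules imply two facts.

- **(F1)** If a bidder loses, the winner is the one who would have won in her absence.
- **(F2)** If a bidder wins, she would also win with any higher bid.

Throughout this section, fix an equilibrium and a schedule $\tau$, and condition on the treasurer. Let $N$ be the set of other participants. Let $c^t$ be $C$ applied to the highest bid in round $t$, or $0$ if there are no bids. Write
$$V=\mathbb E\sum_{i\in N}v_i^{\tau_i},\qquad W=\mathbb E\sum_iu_i,\qquad T=\mathbb E\sum_tc^t.$$
Averaging over the treasurer shows that a bound $V\leq RW$ implies $\mathrm{PoA}\leq\frac{n}{n-1}R$.

We enlarge $\mathcal F^1$ to include the strategies' random seeds and the mechanism's draws in any runs under consideration. These are independent of the signals, so (1) still holds. Optional stopping gives, for stopping times $r,s\leq n+1$,
$$\mathbb E\big[v_i^s\mathbf 1\{r\leq s\}\big]\leq\mathbb E\big[v_i^r\mathbf 1\{r\leq s\}\big],\tag{3}$$
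and likewise with $r<s$ in both indicators.

### 3.1 Proof Template: Roscas with a Single Saver

Each analysis has two steps. We first bound the top bids $T$ by the welfare $W$. We then use deviations to bound $V$ in terms of $T$ and $W$. The first step is common to all parameter choices and does not use (1).

**Lemma 1.** *In equilibrium, every bid satisfies $C_i^t(b_i^t)\leq v_i^t$ almost surely. In particular, all utilities are nonnegative.*

*Proof.* Define $w_i^t$ by $C_i^t(w_i^t)=v_i^t$. Let bidder $i$ replace each prescribed bid $b$ by $\min\{b,w_i^t\}$. This deviation never yields negative utility. By (F1) and (F2), no outcome changes before the round $t$ in which she wins in equilibrium.

In that round nothing changes unless $b>w_i^t$ and she wins from the shortlist. If she still tops the shortlist after deviating, she pays no more than before. If she does not, then either $w_i^t=0$ or a shortlisted rival bid at least $w_i^t$. Her equilibrium utility was then at most $0$.

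So the deviation never hurts. It strictly helps whenever she would have paid her own bid $b>w_i^t$. Given any such bid, she is alone on the shortlist and pays it with positive probability. Such bids therefore have probability zero. ∎

**Lemma 2.** $T\leq\Lambda W/\big((1-\varepsilon)(1-\lambda)\big)$.

*Proof.* Condition on the history and the bids of round $t$. By Lemma 1 and (2), a winner who bids $b$ and pays $p$ has utility at least
$$C(b)-C(p)=\int_0^\infty\mathbf 1\{C(p)\leq y<C(b)\}\,dy.$$
Condition further on $q$ being drawn from $\mu$ and on the own-bid rule not being used. This has probability $(1-\varepsilon)(1-\lambda)$.

Fix $y\in[0,c^t)$, and let $k\geq1$ be the number of bids with $C(b)>y$. The indicator equals 1 if exactly one of these bids is shortlisted. It also equals 1 if $q=0$ and one of these bidders has the lowest active ticket. Its expectation is therefore at least
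$$\frac1\Lambda\Big(\int_{1/n}^1kq(1-q)^{k-1}\frac{dq}{q}+\frac kn\Big)=\frac1\Lambda\Big(\big(1-\tfrac1n\big)^k+\frac kn\Big)\geq\frac1\Lambda.$$
Integrate over $y$ and sum over rounds. ∎

When $\varepsilon=0$, the second step follows from a deviation that raises low bids. We give it in Appendix B.2.

**Theorem 1.** *Under (1) and (2), the shortlist rosca with $\varepsilon=0$ has*
$$\mathrm{PoA}\leq\frac{n}{n-1}\cdot\frac{\rho\,(3\ln n+5)}{1-\lambda}.$$

### 3.2 Roscas with Secret Savers

The proof of Theorem 1 charges each top bid twice: once for the participant it blocks, and once for a winner who is served too early. To avoid the second charge, we must consider deviations in which that winner waits. Such deviations could provoke retaliation. With secret savers, however, a bidder who waits looks exactly like a saver.

From now on, let $1/\varepsilon\geq2$ be an integer, and set
$$\lambda=\varepsilon,\qquad G=\varepsilon^{-2},\qquad\eta=\varepsilon^3/e.$$
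Let $J_t$ be the bidders with the $G$ highest positive bids in round $t$, with ties broken by index. If there are fewer positive bids, take all of them. We have one more fact.

- **(F3)** Given the history and bids, each member of $J_t$ wins round $t$ with probability at least $\eta$.

Indeed, she wins if $q=1/G$, she is shortlisted, and nobody ranked above her is. This has probability at least $\varepsilon G^{-1}(1-1/G)^{G-1}\geq\eta$.

Define $z_i^t$ by $C_i^t(z_i^t)=(1-\varepsilon)v_i^t$. For a saver $i\in N$, let $r_i$ be the first round in which fewer than $G$ active bidders bid at least $z_i^t$. We call it her first *opening*. If $i$ is a bidder or has no opening, set $r_i=n+1$.

**Lemma 3.** $\sum_{i\in N}\mathbb E[v_i^{r_i}]\leq W/\big((1-\varepsilon)\eta\big)$.

*Proof.* Fix $i$. Couple two runs with the same signals, seeds, and draws, apart from $i$'s role. In the first she is a saver, with first opening $r$. In the second she is a bidder who always bids $z_i^t$, and she wins in round $s$. By (F1) and induction, the other bidders see the same winners before round $s$ in both runs. They therefore place the same bids through round $s$.

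The event $\{r=t\leq s\}$ does not depend on the draws of round $t$. On this event, either $v_i^t=0$ or she belongs to $J_t$ in the second run. By (F3) and (3), respectively,
$$\mathbb E[v_i^r\mathbf 1\{r\leq s\}]\leq\eta^{-1}\mathbb E[v_i^s\mathbf 1\{r=s\}],\qquad\mathbb E[v_i^r\mathbf 1\{s<r\}]\leq\mathbb E[v_i^s\mathbf 1\{s<r\}].$$
Hence $\mathbb E[v_i^r]\leq\mathbb E[v_i^s]/\eta$.

She pays at most her bid, so the deviation earns at least $\varepsilon\,\mathbb E[v_i^s]$. The equilibrium condition now gives
$$\mathbb E[v_i^{r_i}]=\varepsilon\,\mathbb E[v_i^r]\leq\frac{\mathbb E[u_i\mid i\text{ is a bidder}]}{\eta}\leq\frac{\mathbb E[u_i]}{(1-\varepsilon)\eta}.$$
Sum over $i$. ∎

Let $i_t$ be the participant whom $\tau$ schedules in round $t$, and write $z^t=z_{i_t}^t$. Let $D_t$ be the event that $i_t\in N$ is a saver, $r_{i_t}>t$, and $v_{i_t}^t>0$. On $D_t$, the set $J_t$ has $G$ members, all bidding at least $z^t$. Put
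$$X=\mathbb E\sum\nolimits_tC(z^t)\mathbf 1_{D_t}.$$

**Lemma 4.** $V\leq(W/\eta+\rho X)/\big(\varepsilon(1-\varepsilon)\big)$.

*Proof.* Roles are independent of signals, so
$$\varepsilon V=\sum_{i\in N}\mathbb E\big[v_i^{\tau_i}\mathbf 1\{i\text{ is a saver}\}\big].$$
By (3) and Lemma 3, the events $r_i\leq\tau_i$ contribute at most $W/((1-\varepsilon)\eta)$. The rest equals $\mathbb E\sum_tv_{i_t}^t\mathbf 1_{D_t}$. This is at most $\rho X/(1-\varepsilon)$, because $(1-\varepsilon)v_{i_t}^t\leq\rho\,C(z^t)$ by (2). ∎

**Theorem 2.** *Under (1) and (2), the shortlist rosca with $\lambda=\varepsilon$ and integer $1/\varepsilon\geq2$ has PoA $O(\rho\min\{\beta/\alpha,\ln n\})$. The hidden constant depends only on $\varepsilon$.*

*Proof.* On $D_t$ we have $C(z^t)\leq c^t$, so $X\leq T$. By (F3), a positive top bid $b$ is paid in full with probability at least $\varepsilon\eta$. The resulting rebates are worth at least $\alpha b\geq(\alpha/\beta)C(b)$ to the savers. Together with Lemma 2, this gives
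$$T\leq\min\Big\{\frac{\beta}{\alpha\varepsilon\eta},\ \frac{\Lambda}{(1-\varepsilon)^2}\Big\}\,W.\tag{4}$$
Now apply Lemma 4. ∎

### 3.3 Reaching the Optimal Constant

The event $D_t$ has probability at most $\varepsilon$. If bids were independent of roles, we would have $X\leq\varepsilon T$, which would cancel the $1/\varepsilon$ in Lemma 4. But bidders see who has not yet won, and they might bid high exactly when $i_t$ is still waiting.

Values, however, cannot react to roles. By Lemma 1, the $G$ bidders who block $i_t$ have high values. If we rerun the rosca on the same signals, one of them is very likely to become a saver. She then either has an opening, which Lemma 3 controls, or faces a high bid in the new run.

**Lemma 5.** *If $\varepsilon\rho<1$, then*
$$(1-\varepsilon)(1-\varepsilon\rho)\,X\leq\varepsilon T+\frac{W}{(1-\varepsilon)\eta^2}.$$

*Proof.* Run the equilibrium a second time with the same signals, seeds, and treasurer, but with independent roles and draws. Primes refer to this second run.

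Suppose $D_t$ occurs, and let $j\in J_t$. By Lemma 1 and (2),
$$v_j^t\geq C_j^t(z^t)\geq C(z^t).\tag{5}$$
We also have
$$C(z_j^t)\geq(1-\varepsilon\rho)\,C(z^t).\tag{6}$$
This is immediate if $z_j^t\geq z^t$. Otherwise, (2) and (5) give
$$C(z^t)-C(z_j^t)\leq C_j^t(z^t)-(1-\varepsilon)v_j^t\leq\varepsilon\,C_j^t(z^t)\leq\varepsilon\rho\,C(z^t).$$

Given the signals and the first run, some $j\in J_t$ is a saver in the second run with probability
$$1-(1-\varepsilon)^G\geq1-e^{-1/\varepsilon}\geq1-\varepsilon.$$
Take such a $j$. If $r'_j>t$, then the top bid of the second run in round $t$ is at least $z_j^t$, and (6) applies. If $r'_j\leq t$, we use (5). In both cases,
$$(1-\varepsilon\rho)\,C(z^t)\leq(c^t)'+\sum_{j\in J_t}v_j^t\mathbf 1\{r'_j\leq t\}.$$
Taking expectations and summing over rounds,
$$(1-\varepsilon)(1-\varepsilon\rho)X\leq\sum_t\mathbb E\big[(c^t)'\,\mathbf 1_{D_t}\big]+\sum_{j\in N}\mathbb E\sum_tv_j^t\mathbf 1\{j\in J_t,\ r'_j\leq t\}.\tag{7}$$

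The signals determine $i_t$. Given the signals and the second run, $D_t$ therefore has probability at most $\varepsilon$. So the first term of (7) is at most $\varepsilon T$.

For the second term, let $s_j$ be the round in which $j$ receives the pot in the first run. The first run's draws in round $t$ are independent of $v_j^t$, $J_t$, and $r'_j$. By (F3) and then (3),
$$\mathbb E\sum_tv_j^t\mathbf 1\{j\in J_t,\ r'_j\leq t\}\leq\frac1\eta\,\mathbb E\big[v_j^{s_j}\mathbf 1\{r'_j\leq s_j\}\big]\leq\frac1\eta\,\mathbb E\big[v_j^{r'_j}\big].$$
Sum over $j$ and apply Lemma 3 to the second run. ∎

**Theorem 3.** *Assume (1) and (2). If $1/\varepsilon\geq2$ is an integer and $\varepsilon\rho<1$, the shortlist rosca with $\lambda=\varepsilon$ has*
$$\mathrm{PoA}\leq\frac{n}{n-1}\cdot\frac{\rho\,(\ln n+8\varepsilon^{-7})}{(1-\varepsilon)^4(1-\varepsilon\rho)}.$$
*In particular, taking $1/\varepsilon=\lceil(\ln n)^{1/8}\rceil$ gives $\mathrm{PoA}\leq(1+o(1))\rho\ln n$ for each fixed $\rho$, uniformly over costs, values, and signals.*

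*Proof.* Substitute Lemma 5 into Lemma 4, and bound $T$ by Lemma 2:
$$V\leq\frac{W}{\varepsilon(1-\varepsilon)\eta}+\frac{\rho\,W}{(1-\varepsilon)^2(1-\varepsilon\rho)}\Big(\frac{\Lambda}{(1-\varepsilon)^2}+\frac{1}{\varepsilon(1-\varepsilon)\eta^2}\Big).$$
The right-hand side is at most
$$\frac{\rho\,W\,(\ln n+1+e\varepsilon^{-4}+e^2\varepsilon^{-7})}{(1-\varepsilon)^4(1-\varepsilon\rho)}.$$
For $\varepsilon\leq1/2$, we have $1+e\varepsilon^{-4}+e^2\varepsilon^{-7}\leq8\varepsilon^{-7}$. ∎

The additive term is large. At realistic group sizes, Theorem 1 gives the better bound.

### 3.4 Extension to Shocks without Storage

Roscas also insure against recurring needs (Calomiris and Rajaraman 1998; Klonner 2003). If the pot cannot be stored, such needs may violate (1).

Say that participants have *independent stationary shocks* if each participant's signals are the states of her own stationary Markov chain, the chains are independent, and $(v_i^t,C_i^t)$ is a fixed function of her current state. The chains may differ across participants. Shocks that are i.i.d. over time are a special case.

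**Theorem 4.** *Theorem 2 remains true when (1) is replaced by independent stationary shocks.*

The proof is in Appendix B.3. We do not claim that the bound is tight for this class.

## 4 Limits of Arbitrary Roscas

We now allow any game whose outcome is an assignment of pots together with budget-balanced payments. It may be tailored to $C$ and to the distribution of values, spread payments over time, or include an aftermarket. Equilibria are understood to have finite expected utilities. Let $H_n$ be the $n$th harmonic number.

**Theorem 5.** *Fix $n$, a reference cost $C$ as in Section 2.1, $\rho\geq1$, and $\delta\in(0,1]$. Suppose*
$$0<R<\frac{\rho\,(H_n+\ln\delta)}{\big(1+\delta(\rho-1)\big)\big(1+\sqrt{H_n\alpha/\beta}\big)^2}.$$
*There is an environment satisfying (1) and (2) in which every Bayes-Nash equilibrium of every mechanism has welfare at most $\mathrm{OPT}/R$. Its signals are independent and all arrive before round 1.*

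The proof, in Appendix B.4, uses the exponential values of Hartline and Roughgarden (2008). The additional work is to control rebates and unequal wealth.

**Corollary 1.** *Fix $C$ as in Section 2.1, and consider worst-case ratios over environments satisfying (1) and (2). Even in its best equilibrium, every mechanism has ratio at least:*

- *$(1-o(1))\rho\ln n$, if $\beta/\alpha=\infty$ and $\rho$ is fixed;*
- *$H_n$, if $\beta/\alpha=\infty$ and $\rho=1$;*
- *$\frac{\rho}{16}\min\{\beta/\alpha,H_n\}$, if $\rho\leq\sqrt n$.*

*Proof.* Take $\delta=1/\ln n$, $\delta=1$, and $\delta=1/\rho$, respectively. In the last case, use $H_n-\ln\rho\geq H_n/2$ and $(1+\sqrt x)^2\leq4\max\{1,x\}$. ∎

The first bound matches Theorem 3, and the last matches Theorem 2.

## 5 Discussion and Conclusion

Under logarithmic or exponential utility, private needs force a worst-case loss of $\ln n$, and hidden differences in wealth multiply it by $\rho$. When values do not increase in expectation, a combination of lottery and auction loses asymptotically nothing more. Several questions remain.

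First, our roscas rely on a trusted procedure to keep bids, rebates, and roles private. Many groups meet and bid in the open. It would be useful to know the best guarantee when prices are public.

Second, the shortlist rosca is a proposed format. Our results do not show that existing roscas attain these bounds, and Example 1 shows that the standard formats need not.

Finally, we have not treated default, hard budgets, or correlated shocks that violate (1). Each may call for a different benchmark.

## A Further Related Works

Randomizing over logarithmically many levels of competition is due to Hartline and Roughgarden (2008). Fotakis et al. (2016) and Ezra, Schoepflin, and Shaulker (2024) study money burning in multi-parameter settings. Cai, Li, and Wu (2026) approximate optimal consumer surplus, a different benchmark from the first best.

Feldman (2026) uses harmonically weighted samples of bidders in auctions with interdependent values. Her analysis sums the gaps between the top two sampled values to recover the overall maximum. The calculation in Lemma 2 is an independent-sampling form of that identity. Setting one random participant aside to receive the payments follows Faltings (2004).

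Paes Leme, Syrgkanis, and Tardos (2012) began the study of the PoA of sequential auctions, and Syrgkanis and Tardos (2012, 2013) extended it to incomplete information. In these works, payments count toward welfare in full. Syrgkanis and Tardos (2012) use hidden losing bids to handle correlated single-parameter values, and resampling to handle independent multi-parameter values. We borrow these ideas in Theorems 1 and 4, respectively. Deviating to a fixed fraction of one's value under correlation goes back to Lucier and Paes Leme (2011). Charging an early win against a later scheduled pot, as we do through (3), is a stochastic version of the round-robin argument of Abebe et al. (2022).

## B Missing Proofs and Examples

### B.1 Verification of Example 1

In both formats, the winner's payment is shared equally among the other $n-1$ participants. By continuity, some $b\in(0,1)$ satisfies
$$L-C(b)=-C\big(-b/(n-1)\big).$$
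Let the two interested participants bid $b$ in round 1. Let all other bids be $0$, whatever the history.

These two are indifferent between winning and losing. Neither can lower her price or raise her rebate. Anyone else can change the outcome of round 1 only by buying a worthless pot, and nobody can gain in later rounds. So this is an equilibrium, and $C(b)\leq L$. Its welfare is $n\ln(1+b/(n-1))<n/(n-1)<2$.

### B.2 Proof of Theorem 1

In this proof, define $z_i^t$ by $C_i^t(z_i^t)=(1-1/\Lambda)v_i^t$. Let $i\in N$ replace each prescribed bid $b_i^t$ by $\max\{b_i^t,z_i^t\}$, with all randomness held fixed. Suppose she then wins in round $s$ with utility $g_i$, and let $s_i$ be her equilibrium winning round.

By (F1) and (F2), we have $s\leq s_i$, and her rivals' bids agree in the two runs through round $s$. Lemma 1 gives $g_i\geq0$. The equilibrium condition gives $\sum_{i\in N}\mathbb E[g_i]\leq W$.

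*Early wins.* If her bid in round $s$ is $z_i^s$, then $v_i^s\leq\Lambda g_i$. Otherwise she wins with her equilibrium bid, so $s=s_i$ and $v_i^s\leq g_i+\rho c^{s_i}$. By (3),
$$\mathbb E[v_i^{\tau_i}\mathbf 1\{s<\tau_i\}]\leq\Lambda\,\mathbb E[g_i\mathbf 1\{s<\tau_i\}]+\rho\,\mathbb E[c^{s_i}].$$

*Reaching the scheduled round.* Suppose $s\geq\tau_i=t$, an event that does not depend on the draws of round $t$. If $C(z_i^t)\leq c^t$, then $v_i^t\leq\rho c^t\Lambda/(\Lambda-1)$.

Otherwise she outbids every rival. She is shortlisted with probability $(1-1/n)/\Lambda$, and she wins the lottery at $q=0$ with probability at least $1/(n\Lambda)$. So with probability at least $(1-\lambda)/\Lambda$, she wins with $g_i\geq v_i^t-\rho c^t$. The two cases give
$$\mathbb E[v_i^{\tau_i}\mathbf 1\{s\geq\tau_i\}]\leq\frac{\Lambda}{1-\lambda}\,\mathbb E[g_i\mathbf 1\{s\geq\tau_i\}]+\frac{\rho\Lambda}{\Lambda-1}\,\mathbb E[c^{\tau_i}].$$

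The rounds $s_i$ are distinct, as are the rounds $\tau_i$. Summing over $i$ and applying Lemma 2,
$$V\leq\frac{\Lambda W}{1-\lambda}+\rho\Big(1+\frac{\Lambda}{\Lambda-1}\Big)T\leq\frac{\rho W}{1-\lambda}\Big(2\Lambda+\frac{\Lambda^2}{\Lambda-1}\Big).$$
Since $n\geq3$, we have $\Lambda^2/(\Lambda-1)=\Lambda+1+1/\ln n\leq\Lambda+2$. Finally, $3\Lambda+2=3\ln n+5$. ∎

### B.3 Proof of Theorem 4

Lemmas 1 and 2 and inequality (4) do not use (1), so it suffices to bound $V$ in terms of $W$ and $T$. Let $\ell=\lceil n/4\rceil$, and take $z_i^t$ from Section 3.2.

*The deviation.* Bidder $i$ draws $k$ uniformly from $\{0,1,2,3\}$ and simulates the schedule $\tau$. She uses her real states in rounds $1,\dots,\ell$ as her simulated states in rounds $k\ell+1,\dots,k\ell+\ell$. She draws her earlier simulated states from their conditional law given the first of these, and draws everyone else's chains afresh. By stationarity, independence, and the Markov property, the simulation has the true joint law.

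If the simulation schedules her in round $k\ell+t$ with $1\leq t\leq\ell$, set $\sigma_i=t$. She knows this by round $t$. Otherwise set $\sigma_i=n+1$, and let $c^{n+1}=0$. Then
$$\mathbb E[v_i^{\sigma_i}]=\tfrac14\,\mathbb E[v_i^{\tau_i}],\qquad\sum_{i\in N}\Pr[\sigma_i=t]\leq1\quad(t\leq\ell).$$
She bids $z_i^{\sigma_i}$ in round $\sigma_i$ and passes in every other round.

*She is likely to remain active.* Condition on all signals and on the simulation, with $\sigma_i=t\leq\ell$. Since $\varepsilon\leq1/2$, the initial number $m$ of bidders is at least $n/2$ with probability at least $1/2$. A bidder who passes can win only by holding the lowest active ticket. Given such an $m$, she is therefore active in round $t$ with probability at least $(m-t+1)/m\geq1/2$. Overall, she is active with probability at least $1/4$.

*Her gain.* While she is active, (F1) shows that her rivals bid as in the coupled run where she is a saver. If the top bid of that run in round $t$ is at least $z_i^t$, then $(1-\varepsilon)v_i^t\leq\rho c^t$ in that run. Otherwise, by (F3), she gains at least $\varepsilon v_i^t$ with probability at least $\eta$.

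Bids in the saver run are independent of her states and her simulation. Hence
$$\frac1{16}\,\mathbb E[v_i^{\tau_i}]\leq\frac{\mathbb E[u_i\mid i\text{ is a bidder}]}{\varepsilon\eta}+\frac{\rho}{1-\varepsilon}\sum_{t\leq\ell}\Pr[\sigma_i=t]\;\mathbb E[c^t\mid i\text{ is a saver}].$$
The last conditional expectation is at most $\mathbb E[c^t]/\varepsilon$. Summing over $i$ gives
$$V\leq\frac{16\,(W/\eta+\rho T)}{\varepsilon(1-\varepsilon)},$$
and (4) completes the proof. ∎

### B.4 Proof of Theorem 5

*The environment.* Participant $i$ privately draws $a_i$ from the exponential distribution with mean $L$. She also draws $\theta_i$, which equals $\rho$ with probability $\delta$ and $1$ otherwise. All draws are independent. Set $v_i^1=\theta_ia_i$, $v_i^t=0$ for $t>1$, and $C_i^t=\theta_iC$.

Consider only the participants who drew $\rho$. Using $H_n=\int_0^1\frac{1-(1-x)^n}{x}\,dx$, we obtain
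$$\mathrm{OPT}\geq\rho L\int_0^\infty\big(1-(1-\delta e^{-y})^n\big)\,dy=\rho L\int_0^\delta\frac{1-(1-x)^n}{x}\,dx\geq\rho L(H_n+\ln\delta).\tag{8}$$

*Incentives.* Fix a mechanism and an equilibrium. Let $x_i$ indicate that $i$ receives the first pot, and let $K_i=\sum_tC(p_i^t)$. Her utility is $\theta_i(a_ix_i-K_i)$.

Let $\varphi_i(a)$ be the supremum of $\mathbb E[ax_i-K_i]$ over her plans of action, given the others' strategies. By independence, it does not depend on $\theta_i$. It is convex, nondecreasing, and 1-Lipschitz. Almost every type attains the supremum in equilibrium, so her probability of winning the first pot is $\varphi_i'(a_i)$ almost surely. Thus $\sum_i\mathbb E[\varphi_i'(a_i)]=1$, and
$$\mathbb E[K_i\mid a_i]=a_i\varphi_i'(a_i)-\varphi_i(a_i)\leq a_i\varphi_i'(a_i)-\varphi_i(0).\tag{9}$$
For exponential $a_i$, we have $\mathbb E[\varphi_i(a_i)]=\varphi_i(0)+L\,\mathbb E[\varphi_i'(a_i)]$. With $\Phi=\sum_i\varphi_i(0)$, welfare therefore equals
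$$\big(1+\delta(\rho-1)\big)(\Phi+L).\tag{10}$$

*Budget balance.* Choose $\alpha<\alpha'<\beta'<\beta$, or $\alpha'=\beta'=\alpha$ if $C$ is linear. Let $\kappa=\alpha'/\beta'$. By the definition of the extreme slopes, there is an $A\geq0$, independent of $L$, such that
$$\alpha'p\leq C(p)+A\quad\text{and}\quad\beta'p\leq C(p)+A\qquad\text{for all }p<B.$$

Put $y=\sqrt{\kappa H_n}$ and $F=1-e^{-y}=\Pr[a_i\leq yL]$. Let $\omega(a)=1$ for $a\leq yL$ and $\omega(a)=\kappa$ otherwise. In either case,
$$\alpha'\sum\nolimits_tp_i^t\leq\omega(a_i)(K_i+nA).$$
The left-hand sides sum to zero over $i$. Taking expectations and using (9),
$$\Phi\;\mathbb E[\omega(a_1)]\leq\sum_i\mathbb E\big[\omega(a_i)\,a_i\varphi_i'(a_i)\big]+n^2A.$$

Each $\varphi_i'$ is nondecreasing, so $\mathbb E[\varphi_i'(a_i)\mathbf 1\{a_i\leq yL\}]\leq F\,\mathbb E[\varphi_i'(a_i)]$. Types with $a_i\leq yL$ therefore contribute at most $yLF$ to the sum. The other types contribute at most $\kappa\,\mathbb E\sum_ia_ix_i\leq\kappa LH_n=Ly^2$.

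Since $\mathbb E[\omega(a_1)]\geq F$ and $1/F\leq1+1/y$, we conclude that
$$\Phi+L\leq L\big(1+y+y^2(1+1/y)\big)+n^2A/F=L(1+y)^2+n^2A/F.$$
Combine this with (8) and (10). Taking $\kappa$ close enough to $\alpha/\beta$, and then $L$ large enough, makes welfare at most $\mathrm{OPT}/R$. These choices do not depend on the mechanism or the equilibrium. ∎
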